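# LAGRANGE MULTIPLIERS AND THE BANG-BANG PRINCIPLE FOR DIFFERENTIAL CONSTRAINTS WITH POINTWISE CONTROL BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control problems with a linear partial differential equation, the pointwise bound $|u|\le1$, and an exactly prescribed target are studied. For real constant coefficient operators, with the state prescribed outside a compact set, a dichotomy is proved. If the operator is a product of first order factors acting along real directions, the bang-bang principle holds. For every other operator, each admissible control can be changed on a set of arbitrarily small measure so that it becomes the only admissible control with its target and has no nontrivial multiplier in $L^1$, not even locally. For the Dirichlet wave equation in two or more space dimensions the same is proved, with multipliers in $L^q$, $q>1$, on polyhedra for all horizons and on smooth domains for short horizons. On smooth domains the time-optimal maximum principle with such multipliers fails for every horizon. For the vibrating string, a multiplier rule with a measurable adjoint state holds without a constraint qualification when the horizon is at least one period.

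**Key words.** Lagrange multipliers, bang-bang principle, time-optimal control, wave equation

**AMS subject classifications.** 49K20, 49K27, 49J30, 35E20, 35L05

## 1. Introduction.

This paper is concerned with the problem

$$
\text{(P)}\qquad
\begin{cases}
\min \int_Q \ell(u(z))\,dz\\[2pt]
\text{subject to } Gu=g,\quad u\in\mathcal C=\{u\in L^\infty(Q):|u|\le1\text{ a.e.}\},
\end{cases}
$$

where $\ell$ is convex and $G$ maps the right-hand side of a linear partial differential equation to its final state, or to its state outside a compact set. One expects a nontrivial pair $(\lambda_0,p)$, with $\lambda_0\ge0$ and $p$ a solution of the adjoint equation, such that

$$
u(z)\in\operatorname*{argmin}_{|s|\le1}\big(\lambda_0\ell(s)+p(z)s\big)\quad\text{a.e.}\tag{1.1}
$$

The choice $\ell(s)=|s|$ leads to sparse controls. For $\lambda_0=0$, (1.1) says that $u=-\operatorname{sgn}p$ where $p\ne0$. This is also the form of the maximum principle for minimal time and for minimal $L^\infty$-norm.

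Ito and Kunisch [IK] derive multiplier rules for nonsmooth problems of this type from a regular point condition in the tradition of [ZK]. Here it reads $g\in\operatorname{int}G(\mathcal C)$. For $L^\infty$-norm minimization they obtain the sign formula if, in addition, the adjoint expression lies in $L^1$. When $G$ has finite-dimensional range, two facts hold without a regular point condition: a nontrivial multiplier exists, and every attainable target is attained by a control with $|u|=1$ a.e. The latter is the bang-bang principle. We ask for which differential equations these facts survive.

Call a control *rigid* if no other element of $\mathcal C$ has the same target. A rigid control is optimal for every cost, and it is the unique control of minimal $L^\infty$-norm for its target. Our results are the following.

* For real constant coefficient operators and prescribed exterior state, the bang-bang principle holds if and only if the operator is a product of first order factors acting along real directions. Otherwise *every* control agrees, off a set of arbitrarily small measure, with a rigid control that has no multiplier in $L^1$ (Theorem 3.1).
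* The last statement, with $L^q$, $q>1$, in place of $L^1$, holds for $\partial_t^2-\Delta+m$ with Dirichlet conditions in space dimension $d$, unless $(d,m)=(1,0)$. The domain may be a polyhedron, with any horizon, or smooth, with a short horizon (Theorem 4.1). For smooth domains, $d\ge2$, and any horizon, there are rigid controls that satisfy the sign formula for no nonzero adjoint state in $L^q$, $q>1$ (Theorem 4.2). These results include cases where $G$ is surjective.
* For $(d,m)=(1,0)$ the rigid controls are exactly the signs of bounded, almost nowhere vanishing adjoint states. For horizons of at least one period, every solution of (P) satisfies (1.1) with a measurable d'Alembert wave $p$ (Theorem 5.1).

In particular, a unique time-optimal control of a rectangular membrane can vanish, or equal any given admissible function, on 99 percent of the space-time cylinder.

It has long been known that the maximum principle can fail in infinite dimensions; see [F]. The usual remedy is a finite codimensionality condition [LY, LLZ, LLZZ], which for waves is tied to exact controllability with $L^2$-controls. Time-optimal control of waves with a bound on $\|u(t)\|_{L^2}$ is treated in [KW]. Norm-minimal boundary controls of a string need not be bang-bang [GL]. For the Laplacian with sufficiently regular boundary data, the sign formula for $L^\infty$-minimizers is proved in [KM].

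The closest predecessor known to us comes from Teichmüller theory. Božin, Lakic, Marković, and Mateljević [BLMM] used holomorphic approximation to construct uniquely extremal Beltrami coefficients of nonconstant modulus. Their infinitesimal problem is the complex analogue of ours for $\bar\partial$. Lemma 2.1(ii) adapts an idea of such constructions: where the approximation fails, the control is aligned with the approximating function. Our main task is to determine the equations, including hyperbolic ones, for which this approximation is possible.

Section 2 reduces the problem to approximation in measure. Constant coefficient operators are treated in section 3, waves in bounded domains in section 4, and the string in section 5. Section 6 draws the consequences for time-optimal and minimum norm problems. A uniqueness lemma is proved in the appendix.

## 2. Rigid controls.

We assume throughout that

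$$
\text{(H1)}\quad
\begin{cases}
Q\subset\mathbb R^n\text{ is nonempty, open, and bounded;}\\
\ell:\mathbb R\to\mathbb R\text{ is convex and is not affine on }[-1,1];\\
Gu=Gv\text{ if and only if }u-v\in\mathcal N,
\end{cases}
$$

where $V\subset L^2(Q)$ is a given linear space of adjoint states and

$$
\mathcal N=\Big\{\mu\in L^\infty(Q):\int_Q\mu p=0\text{ for all }p\in V\Big\}.
$$

We fix $s_1,s_2\in(-1,1)$ at which $\ell$ is differentiable, with $\ell'(s_1)\ne\ell'(s_2)$, and we set $\operatorname{sgn}0=1$.

**Definition 2.1.** *A control $u\in\mathcal C$ is rigid if $\mu\in\mathcal N$ and $u+\mu\in\mathcal C$ imply $\mu=0$. A local $L^q$-multiplier of $u$ is a nonzero pair $(\lambda_0,p)\in[0,\infty)\times L^q(B)$, where $B\subset Q$ is nonempty and open, such that $p$ solves the adjoint equation in $\mathcal D'(B)$ and (1.1) holds in $B$.*

No boundary condition is imposed on $p$. Note that (1.1) gives

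$$
p=-\lambda_0\ell'(s_i)\quad\text{a.e. on }\{u=s_i\},\quad i=1,2.\tag{2.1}
$$

For $a\in L^1(Q)$ and $k\in\mathbb N$ let

$$
\mathcal O(a,k)=\Big\{u\in\mathcal C:\int_Q\mu a>-\tfrac1k\ \text{ for all }\mu\in\mathcal N\text{ with }u+\mu\in\mathcal C\Big\}.
$$

**Lemma 2.1.** (i) *$\mathcal O(a,k)$ is open in $\mathcal C$ for the $L^1$-topology. The set of rigid controls is the intersection of these sets over all $k$ and all $a$ in a countable dense subset of $L^1(Q)$.*

(ii) *Let $p\in V$ and $E\subset Q$ satisfy $\int_{Q\setminus E}|p-a|+\int_E|a|<\frac1{2k}$. Then every $u\in\mathcal C$ with $u=\operatorname{sgn}p$ on $E$ belongs to $\mathcal O(a,k)$.*

*Proof.* (i) Let $u_j\to u$, and let $\mu_j$ show that $u_j\notin\mathcal O(a,k)$. Since $|\mu_j|\le2$, there is a weak$^*$ accumulation point $\mu$. It satisfies $\mu\in\mathcal N$, $u+\mu\in\mathcal C$, and $\int\mu a\le-1/k$. Hence the complement is closed. The second assertion holds because $\int\mu a\ge0$ for a dense set of $a$ forces $\mu=0$.

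(ii) If $u+\mu\in\mathcal C$, then $\mu p\le0$ on $E$. For $\mu\in\mathcal N$ it follows that $\int_{Q\setminus E}\mu p\ge0$. Therefore

$$
\int_Q\mu a\ge-2\int_{Q\setminus E}|p-a|-2\int_E|a|>-\frac1k.\qquad∎
$$

We use Ekeland's metric $\varrho(u,v)=|\{u\ne v\}|$, for which $\mathcal C$ is complete [E].

**Theorem 2.1.** *The following are equivalent:*

(i) *$V$ is dense among the measurable functions on $Q$ for convergence in measure;*

(ii) *the rigid controls form a dense $G_\delta$ subset of $(\mathcal C,\varrho)$;*

(iii) *for every $\varepsilon>0$ there is a rigid control with $|\{|u|=1\}|<\varepsilon$.*

*Proof.* Under (i), the hypothesis of Lemma 2.1(ii) can be met with $|E|$ arbitrarily small. Each $\mathcal O(a,k)$ is then open and dense for $\varrho$, and Baire's theorem gives (ii). Approximating the zero control gives (iii).

For $u$ as in (iii) and small $\eta>0$, the set $K=\{|u|\le1-\eta\}$ satisfies $|Q\setminus K|<\varepsilon$. By rigidity, no nonzero element of $\mathcal N$ vanishes off $K$. By the Hahn–Banach theorem $V|_K$ is dense in $L^1(K)$. Since $\varepsilon$ is arbitrary, (i) follows. ∎

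Multipliers will be excluded by means of the next observation. We write $x=(x_1,x')$ and $\partial=(\partial_1,\partial')$.

**Lemma 2.2.** *Let $B=I\times B'$ be an open box and $p\in L^1(B)$. Suppose that $\sum_{j=0}^rA_j(\partial')\partial_1^jp\in L^1(B)$, with $r\ge1$ and constant coefficients. If $p$ equals a constant $b$ on $J\times B'$, where $J$ has positive measure in every subinterval of $I$, then $A_r(\partial')(p-b)=0$ in $B$.*

*Proof.* For $\psi\in C_c^\infty(B')$ set $f_j(x_1)=\int p\,A_j(-\partial')\psi\,dx'$. Then $f_j\in L^1(I)$ and $\sum_jf_j^{(j)}\in L^1(I)$. Integrating $r$ times shows that $f_r$ is continuous. It equals $b\int A_r(-\partial')\psi$ a.e. on $J$, and hence everywhere. ∎

## 3. Constant coefficient operators.

Let $P$ be a nonconstant real polynomial in $n$ variables. We consider $P(\partial)y=\chi_Qu$ in $\mathbb R^n$, with $y$ prescribed outside the closed convex hull of $Q$. Let $V$ consist of the restrictions to $Q$ of the real smooth solutions of $P(-\partial)p=0$ in $\mathbb R^n$.

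We use the following result of Malgrange [H, Theorem 7.3.2 and Lemma 7.3.7], valid for any complex polynomial $R\neq0$. A compactly supported distribution $\mu$ annihilates all smooth solutions of $R(-\partial)p=0$ if and only if $\mu=R(\partial)w$ with $w$ of compact support. In that case the supports of $\mu$ and $w$ have the same convex hull. In particular, (H1) describes the present constraint.

**Definition 3.1.** *A polynomial splits if it has the form $c\prod_j(a_j\cdot\zeta-c_j)$ with $a_j\in\mathbb R^n\setminus\{0\}$ and $c,c_j\in\mathbb C$.*

Ordinary differential operators and $\partial_t^2-\partial_x^2$ split. The operator $\partial_t^2-\Delta+m$ does not split if $(d,m)\ne(1,0)$. Neither do the heat operator and, for $n\ge2$, the Laplacian.

**Lemma 3.1.** *Let $R$ be an irreducible complex polynomial that does not split. After a rotation of coordinates, $R$ has positive degree in its first variable, and the following holds. If $w$ is a compactly supported distribution and $R(\partial)w=0$ in a slab $\{a<x_1<b\}$, then $w=0$ in that slab.*

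The proof is given in the appendix.

**Lemma 3.2.** *Suppose that $P$ does not split. After a rotation, for every $a\in L^1(Q)$ and $\delta>0$ there are $p\in V$ and a finite union $J$ of intervals such that*

$$
|J|<\delta,\qquad\int_{Q\cap\{x_1\notin J\}}|p-a|<\delta .
$$

*Proof.* Choose an irreducible factor $R$ of $P$ that does not split, and coordinates as in Lemma 3.1. It suffices to approximate complex functions $a$ by complex solutions of $R(-\partial)p=0$, since their real parts lie in $V$.

The functions $a$ that can be so approximated form a closed subspace of $L^1(Q;\mathbb C)$. We may therefore take $a=e^{i\xi\cdot x}$. We may also assume that $R(-\tau,-i\xi')=0$ has a root $\tau$, as this holds for a dense set of real $\xi$.

Remove finitely many open slabs of total width less than $\delta$, so that the remainder $K$ of $Q$ consists of slices $K_j\subset\{|x_1-t_j|\le\eta\}$, separated from each other by the slabs. The functions

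$$
p_j=e^{i\xi_1t_j}\,e^{\tau(x_1-t_j)}\,e^{i\xi'\cdot x'}
$$

solve $R(-\partial)p_j=0$ and satisfy $|p_j-a|\le C\eta$ on $K_j$. Since $\eta$ is arbitrarily small, it remains to show that $\tilde p=\sum_j\chi_{K_j}p_j$ lies in the $L^1(K)$-closure of the global solutions.

Let $\mu\in L^\infty(K)$ annihilate the global solutions, and extend it by zero. Then $\mu=R(\partial)w$ with $w$ compactly supported. By Lemma 3.1, $w$ vanishes in the removed slabs. Hence $w=\sum_jw_j$ with compactly supported $w_j$ and $R(\partial)w_j=\chi_{K_j}\mu$. This gives $\int_{K_j}\mu p_j=0$ for each $j$, and so $\int\mu\tilde p=0$. The Hahn–Banach theorem completes the proof. ∎

**Theorem 3.1.** (i) *If $P$ splits, then every $v\in\mathcal C$ has the same target as a control with $|u|=1$ a.e.*

(ii) *If $P$ does not split, then for every $v\in\mathcal C$ and $\varepsilon>0$ there is a rigid control $u$ with $|\{u\ne v\}|<\varepsilon$ that has no local $L^1$-multiplier. It can be chosen so that it vanishes a.e. on no open ball in $Q$.*

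*Proof.* (i) We use the extreme point argument of [Li], combined with a switching construction as in [GKRS]. The set $(v+\mathcal N)\cap\mathcal C$ is convex and weak$^*$ compact, so it has an extreme point $u$. Suppose that $A=\{|u|\le1-\eta\}$ has positive measure for some $\eta>0$.

With the notation of Definition 3.1, define measures by $\langle\sigma_j,\psi\rangle=\int_0^he^{c_js}\psi(sa_j)\,ds$. Then

$$
(a_j\cdot\partial-c_j)\sigma_j=\delta_0-e^{c_jh}\delta_{ha_j}.
$$

Let $A'=\bigcap_S\big(A-h\sum_{j\in S}a_j\big)$, where $S$ runs over all sets of indices. For small $h>0$ we have $|A'|>0$. The function

$$
\mu=P(\partial)(\chi_{A'}*\sigma_1*\sigma_2*\cdots)
$$

is bounded and vanishes off $A$. It is nonzero, because its Fourier transform is a product of nonzero entire functions. Its real and imaginary parts belong to $\mathcal N$. Adding and subtracting a small multiple of one of them contradicts extremality.

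(ii) Choose $x_1$ as in Lemma 3.2 and write $P(-\partial)=\sum_{j=0}^rA_j(\partial')\partial_1^j$, where $r\ge1$ and $A_r\ne0$. Rotate the variables $x'$ so that the highest power of $\partial_2$ in $A_r$ has a nonzero constant coefficient.

Let $\mathcal U$ be the set of $u\in\mathcal C$ with the following property. For a.e. $x_1$ there is an open dense set $O\subset\mathbb R$, depending on $x_1$, such that the slice $u(x_1,\cdot)$ equals $s_1$ a.e. on $\{x_2\in O\}$. Let $\varrho_1(u,u')$ be the measure of the set of $x_1$ for which the slices of $u$ and $u'$ are not a.e. equal. Then $\varrho\le C\varrho_1$. The space $(\mathcal U,\varrho_1)$ is complete, since along a sequence with summable successive distances almost every slice is eventually constant.

The following subsets of $\mathcal U$ are open and dense.

(a) The sets $\mathcal O(a,k)\cap\mathcal U$. For density, take $p$ and $J$ from Lemma 3.2 with $\delta$ small, and replace a given control by $\operatorname{sgn}p$ on $\{x_1\in J\}$. The result lies in $\mathcal O(a,k)$ by Lemma 2.1(ii). Now reset it to $s_1$ on $\{x_1\in J,\ x_2\in O\}$, where $O$ is open, dense, and of very small measure. The new control lies in $\mathcal U$, and it still lies in $\mathcal O(a,k)$ by Lemma 2.1(i).

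(b) For each rational interval $I$, the controls whose slice is identically $s_1$ for a set of $x_1\in I$ of positive measure.

(c) For each rational box $B\subset Q$, the controls with $|B\cap\{u=s_2\}|>0$.

Density in (b) and (c) follows by changing the control in one thin slab.

Changing $v$ to $s_1$ on $\{x_2\in O\}$, with $|O|$ small, gives an element of $\mathcal U$. By Baire's theorem there is therefore a control $u$ in all the sets (a)–(c) with $\varrho(u,v)<\varepsilon$. It is rigid, and it takes both values $s_1$, $s_2$ on sets of positive measure in every ball.

Let $(\lambda_0,p)$ satisfy the adjoint equation and (1.1) in a box $B$, with $p\in L^1(B)$, and put $b=-\lambda_0\ell'(s_1)$. By (b), (2.1), and Lemma 2.2 we have $A_r(\partial')(p-b)=0$. By Fubini's theorem this equation holds on almost every slice. If $A_r$ is constant, then $p=b$. Otherwise we apply Lemma 2.2 on each slice in the variable $x_2$, using $u\in\mathcal U$, and again obtain $p=b$.

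Now (c) and (2.1) give $\lambda_0\ell'(s_1)=\lambda_0\ell'(s_2)$. Thus $\lambda_0=0$ and $p=0$ in $B$. Since $B$ is arbitrary, there is no local $L^1$-multiplier. ∎

## 4. The wave equation in a bounded domain.

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $\omega\subset\Omega$ nonempty and open, $Q=\omega\times(0,T)$, and $m\in\mathbb R$. Consider

$$
\begin{cases}
Ly:=y_{tt}-\Delta y+my=\chi_\omega u\quad\text{in }\Omega\times(0,T),\\
y|_{\partial\Omega}=0,\qquad y(0)=y_t(0)=0,
\end{cases}\tag{4.1}
$$

and $Gu=(y(T),y_t(T))\in H_0^1(\Omega)\times L^2(\Omega)$. The space $V=\operatorname{range}G^*$ consists of the restrictions to $Q$ of the Dirichlet solutions of $Lp=0$ with data in $L^2\times H^{-1}$. For $\omega=\Omega$, the operator $G$ is surjective on $L^2(Q)$ for every $T>0$.

A *ray* is a unit speed billiard trajectory on $[0,T]$ with endpoints in $\Omega$ and finitely many reflections, all transversal and at smooth points of $\partial\Omega$. Suppose that a ray starts at $\alpha^0$ with velocity $e$. Let $X(t,\alpha)$ be the ray that starts at a nearby point $\alpha$ with the same velocity. We call the ray *nonfocusing* if $\det\partial_\alpha X(t,\alpha^0)\ne0$ on $[0,T]$, including the one-sided limits at reflections. We shall use the condition

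$$
\text{(H2)}\qquad\text{almost every point of }Q\text{ lies on the graph of a nonfocusing ray.}
$$

*Remark* 4.1. Condition (H2) holds for every $\omega$ in the following two cases.

(a) $\Omega$ is a Lipschitz polyhedron or an interval, and $T$ is arbitrary. Almost every billiard trajectory is a ray [CFS, Chapter 6], and reflections in flat faces leave $|\det\partial_\alpha X|=1$.

(b) $\partial\Omega$ is smooth, with interior and exterior tangent balls of radius $\rho$, and $T<\rho/2$. If $\operatorname{dist}(x,\partial\Omega)>T$, use any straight ray through $(x,t)$. Otherwise use the ray that moves along the normal towards the nearest boundary point. It reflects at most once. At time $s$ after the reflection the determinant is $\pm\prod_i(1-2\kappa_is)$, which is nonzero because the principal curvatures satisfy $|\kappa_i|\le1/\rho$.

**Lemma 4.1.** *If $(d,m)\ne(1,0)$ and* (H2) *holds, then $V$ is dense in measure.*

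The proof combines classical progressing wave expansions with a device from Menshov's theory of trigonometric series (cf. [KO]): a function of mean zero can equal one outside a small set.

*Proof.* Fix a nonfocusing ray, with $e=e_1$, and a small ball $U$ around $\alpha^0$. The reflection times cut $[0,T]\times U$ into pieces $D_0,D_1,\dots$. On each piece, $(t,\alpha)$ are smooth coordinates for a part of $\overline\Omega\times[0,T]$. Let $D$ denote differentiation in $t$ at fixed $\alpha$, and let $\mathbf v=DX$.

The covector $\mathbf v\cdot\partial_\alpha X$ is constant between reflections. It is also preserved at a reflection, because the tangential component of $\mathbf v$ is. Hence $\mathbf v\cdot dx-dt=d\alpha_1$. In other words, as a function of $(x,t)$, $\alpha_1$ satisfies $\partial_t\alpha_1=-1$ and $\nabla\alpha_1=\mathbf v$.

Let $A>0$ be the continuous solution of $2DA=\big((\partial_t^2-\Delta)\alpha_1\big)A$ with $A(0,\cdot)=1$. On each piece set $\tilde Lb=(2A)^{-1}L(Ab)$. The chain rule gives

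$$
\tilde L\big(f(\alpha_1)b\big)=-f'(\alpha_1)Db+f(\alpha_1)\tilde Lb.\tag{4.2}
$$

For a function $b$ on $[0,T]\times U$, let $\Pi b$ be the sum over $i$ of the functions $(-1)^iAb|_{D_i}$, written in the variables $(x,t)$ and extended by zero. The map $\Pi$ is continuous for convergence in measure. Suppose that $b$ is continuous, smooth on each closed piece, and compactly supported in $\alpha$. Then $\Pi b$ is smooth, and it vanishes on $\partial\Omega$ because incoming and outgoing terms cancel. Moreover $L\Pi b=2\Pi\tilde Lb$.

*Step 1.* For $\beta\in C_c^\infty(U)$ define

$$
b_0=\beta(\alpha),\qquad b_k=\int_0^t\tilde Lb_{k-1}\,dt .
$$

We claim that each $\Pi b_j$ is a limit in measure of Dirichlet solutions of $Lp=0$.

Let $F$ be smooth and 1-periodic, with mean zero and $F=1$ on $[\delta,1]$. Put $f_N(s)=F(Ns)$ and

$$
w_N=\Pi\sum_{k=0}^jf_N^{(j-k)}(\alpha_1)\,b_k .
$$

By (4.2) the terms telescope, so that $Lw_N=2\Pi(f_N\tilde Lb_j)$. This tends to zero weakly in $L^2$ as $N\to\infty$. Let $p_N$ be the Dirichlet solution of $Lp_N=0$ with the initial data of $w_N$. The energy estimate and Rellich's theorem give $p_N-w_N\to0$ in $L^2(\Omega\times(0,T))$. For large $N$ we have $w_N=\Pi b_j$ outside a set of measure at most $C\delta$. Since $\delta$ is arbitrary, the claim follows.

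*Step 2.* We show that the span of all the $b_j$, as $j$ and $\beta$ vary, is dense in measure on $[0,T]\times U$.

Let $d\ge2$. The coefficient of $\partial_{\alpha_2}^2$ in $\tilde L$ is $-\kappa$, where

$$
2\kappa=|\nabla\alpha_2|^2-(\mathbf v\cdot\nabla\alpha_2)^2 .
$$

This is positive, because $\nabla\alpha_2$ is not parallel to $\nabla\alpha_1=\mathbf v$. Put $\Theta=\int_0^t\kappa\,dt$. Choose a periodic function $H$ with $H^{(2j)}=F$, take $\gamma\in C_c^\infty(U)$, and let $\beta=\epsilon^{2j}\gamma(\alpha)H(\alpha_2/\epsilon)$. By induction,

$$
b_k=\sum_{l=0}^{2k}\epsilon^{2j-l}H^{(l)}(\alpha_2/\epsilon)\,b_{k,l},\qquad b_{k,2k}=\gamma\,\frac{(-\Theta)^k}{k!},
$$

with piecewise smooth functions $b_{k,l}$ independent of $\epsilon$. Hence

$$
b_j=F(\alpha_2/\epsilon)\,\gamma\,\frac{(-\Theta)^j}{j!}+O(\epsilon).
$$

Taking $\delta$ small and then $\epsilon$ small shows that $\gamma\Theta^j$ lies in the closed span.

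Let $d=1$ and $m\ne0$. Then $A=1$ and $2\tilde L=D^2-2D\partial_\alpha+m$ on every piece. Thus $b_j$ is a polynomial in $t$ with coefficients in $C_c^\infty(U)$ and leading term $\beta\,(mt/2)^j/j!$. By induction on $j$ we reach the same conclusion with $\Theta=t$.

In both cases $\Theta$ is strictly increasing in $t$. The Stone–Weierstrass theorem finishes Step 2.

By Steps 1 and 2, every point of $Q$ on the ray has a neighborhood such that all measurable functions supported there lie in the closure of $V$. By (H2), countably many such neighborhoods cover almost all of $Q$. ∎

**Theorem 4.1.** *Let $(d,m)\ne(1,0)$ and assume* (H2). *Then the controls that are rigid, vanish a.e. on no open ball, and have no local $L^q$-multiplier for any $q>1$ form a residual subset of $(\mathcal C,\varrho)$.*

*Proof.* Rigidity is residual by Lemma 4.1 and Theorem 2.1. Nonvanishing on a given ball is an open and dense condition.

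Fix a rational box $B\subset Q$, a rational $q>1$, $k\in\mathbb N$, and $\psi$ in a countable dense subset of $C_c^\infty(B)$. Let $M$ be the set of controls that have a multiplier on $B$ with

$$
\lambda_0+\|p\|_{L^q(B)}\le k,\qquad\lambda_0+\int_Bp\psi\ge1.\tag{4.3}
$$

These countably many sets contain every control with a local $L^q$-multiplier, $q>1$.

Condition (1.1) on $B$ is equivalent to

$$
\int_B\big(\lambda_0\ell(u)+pu\big)\le\int_B\big(\lambda_0\ell(v)+pv\big)\quad\text{for all }v\in\mathcal C .
$$

This inequality, the adjoint equation, and (4.3) are preserved if the controls converge in $L^1(B)$ and the multipliers converge weakly. Thus $M$ is closed with respect to convergence in $L^1(B)$.

Given any control, change it to $s_1$ for $t$ in an open dense set of small measure, and to $s_2$ on a remaining subset of $B$ of small positive measure. For the new control, Lemma 2.2 in the variable $t$ gives $p=-\lambda_0\ell'(s_1)$ on $B$. By (2.1) it follows that $(\lambda_0,p)=0$. Hence $M$ has empty interior. ∎

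When rays focus, part of the conclusion can still be obtained.

**Theorem 4.2.** *Let $d\ge2$, let $\partial\Omega$ be of class $C^\infty$, and let $\omega$, $T$, $m$ be arbitrary. There is a rigid control with $|u|=1$ a.e. that has no local $L^q$-multiplier with $\lambda_0=0$, for any $q>1$.*

*Proof.* Let $V_0=\{p\in V:p\ne0\text{ a.e.}\}$. This set contains a separated solution built from the first eigenfunction. If $p_0\in V_0$ and $p\in V$, then $p+cp_0\in V_0$ for all but countably many $c$.

Let $\mathcal S$ be the $L^1$-closure of $\{\operatorname{sgn}p:p\in V_0\}$. Each such $\operatorname{sgn}p$ is the unique maximizer of $\int pu$ on $\mathcal C$ and is therefore rigid. By Lemma 2.1(i), the rigid controls are residual in $\mathcal S$.

For almost every $(x^0,t_0)\in Q$ there is a direction, say $e_1$, such that both trajectories through $x^0$ at time $t_0$ with velocities $\pm e_1$ are rays [CFS, Chapter 6]. The same then holds for all starting points in a closed ball $\overline U$ around $x^0$. Countably many short straight beams

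$$
\{(\alpha+(t-t_0)e_1,t):\alpha\in U,\ |t-t_0|<h\}\Subset Q
$$

of this kind cover almost all of $Q$.

Let $B$ be a rational box in such a beam. Let $\psi=\psi_1(x_2)\psi_2\in C_c^\infty(B)$, where $\psi_2$ depends on the remaining variables. Countably many such products suffice to detect a nonzero $p$. Define $M$ by (4.3) with $\lambda_0=0$. As before, $M$ is closed with respect to convergence in $L^1(B)$. By Baire's theorem it suffices to show that $M\cap\mathcal S$ has empty interior in $\mathcal S$. Fix $p_0\in V_0$ and $\varepsilon>0$.

For solutions $p$ satisfying (4.3), the functions $x_2\mapsto\int p\psi_2$ are bounded in $L^1$ together with their second derivatives. They are thus uniformly Lipschitz. Hence there is a finite set $Z$ of values of $x_2$ such that no such $p$ vanishes near $Z\times\operatorname{supp}\psi_2$.

Let $U'=\{\alpha\in U:\operatorname{dist}(\alpha_2,Z)<\eta\}$. Let $\Gamma$ be the union of the graphs of the rays that pass through $\overline{U'}$ at time $t_0$ with velocity $\pm e_1$. As $\eta\to0$, these compact sets decrease to a null set. Fix $\eta$ with $|\Gamma|<\varepsilon$.

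Choose $w\in C_c^\infty(B\cap\{\operatorname{dist}(x_2,Z)<\eta\})$ with $Lw\ne0$ a.e. near $Z\times\operatorname{supp}\psi_2$. A sum of bump functions on disjoint boxes, each analytic inside its box, will do. Suppose that $u=\operatorname{sgn}Lw$ on $\{Lw\ne0\}$ and that $(0,p)$ is a multiplier of $u$ on $B$. Then

$$
0=\int_Bp\,Lw=-\int_B|p|\,|Lw| ,
$$

so $p$ vanishes near $Z\times\operatorname{supp}\psi_2$. Thus $u\notin M$. In particular, $\operatorname{sgn}(p_0+a)\notin M$ for $a=(Lw-p_0)\chi_{\{Lw\ne0\}}$. Note also that $p_0+a\neq0$ a.e.

Apply Steps 1 and 2 of Lemma 4.1 to the straight beam over $U'$, with initial time $t_0$. We obtain Dirichlet solutions $p_N$ on $[0,T]$ which, for all large $N$, are as close to $a$ in measure on $B$ as we wish. Their data at $t_0$ are fixed finite sums of terms $N^iF^{(i)}(Nx_1)\gamma(x)$ with $\gamma\in C_c^\infty(U')$.

We claim that $p_N\to0$ locally uniformly in $Q\setminus\Gamma$. Consider the Fréchet space of data in $H^{-s}\times H^{-s}$ that are supported in $\overline{U'}$ and whose Fourier transforms decay rapidly outside every conic neighborhood of $\mathbb Re_1$. Singularities of Dirichlet solutions propagate along generalized bicharacteristics [H, sections 24.2–24.5], and those issuing from such data are the rays in $\Gamma$. The corresponding solutions are therefore smooth in $Q\setminus\Gamma$. By the closed graph theorem, the solution map into $C(Q\setminus\Gamma)$ is continuous. Since $F$ has mean zero, our data tend to zero in the Fréchet space if $s$ is large. This proves the claim.

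Choose $N$ large and $c$ near 1 with $cp_0+p_N\in V_0$. The sign of this function is close to $\operatorname{sgn}(p_0+a)$ in $L^1(B)$, so it lies outside $M$. It is also within $3\varepsilon$ of $\operatorname{sgn}p_0$ in $L^1(Q)$. ∎

## 5. The vibrating string.

We turn to the excluded case $d=1$, $m=0$, with $\Omega=(0,1)$. Let $\mathbb T=\mathbb R/2\mathbb Z$, and write $z^\pm=t\pm x\in\mathbb T$ for $z=(x,t)$. The space $V$ consists of the functions

$$
p(z)=\varphi(z^+)-\varphi(z^-)\tag{5.1}
$$

with $\varphi\in L^2(\mathbb T)$. Part (i) below is related to the construction of potentials in optimal transport [BGMS]. Part (ii) is an analogue of the description of planar sets determined by two projections [Lo, FLRS].

**Theorem 5.1.** (i) *Let $T\ge2$ and let $u^*$ solve* (P). *Then (1.1) holds with $\lambda_0\in\{0,1\}$ and $p$ of the form (5.1), where $\varphi:\mathbb T\to\mathbb R$ is measurable. If $\lambda_0=0$, then $\varphi$ is an indicator function and $p\not\equiv0$ on $Q$.*

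(ii) *For any $T>0$, a control is rigid if and only if it equals $-\operatorname{sgn}p$, where $p$ has the form (5.1) with $\varphi$ bounded and $p\ne0$ a.e. in $Q$.*

*Proof.* Let $\theta\in L^\infty(Q)$, and suppose that $u^*$ minimizes $J(u)=\int(\ell(u)+\theta u)$ over the feasible set. Let $u_k$ minimize

$$
J(u)+\tfrac12\|u-u^*\|_{L^2}^2+\tfrac k2\|G(u-u^*)\|^2
$$

over $\mathcal C$. Comparison with $u^*$ shows that weak accumulation points are feasible. Weak lower semicontinuity of $J$ then gives $u_k\to u^*$ in $L^2$, and a.e. along a subsequence.

Put $p_k=kG^*G(u_k-u^*)=\varphi_k(z^+)-\varphi_k(z^-)$. The pointwise optimality condition for $u_k$, and the semicontinuity of the one-sided derivatives $\ell'_\pm$, give, off a null set,

$$
\begin{aligned}
\limsup_k\big(\varphi_k(z^-)-\varphi_k(z^+)\big)&\le\ell'_+(u^*)+\theta&&\text{where }u^*<1,\\
\limsup_k\big(\varphi_k(z^+)-\varphi_k(z^-)\big)&\le-\ell'_-(u^*)-\theta&&\text{where }u^*>-1.
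\end{aligned}\tag{5.2}
$$

(i) Take $\theta=0$. For $z$ off the null set, draw an arrow $z^+\to z^-$ if $u^*(z)<1$, and an arrow $z^-\to z^+$ if $u^*(z)>-1$. Assign to each arrow the corresponding right-hand side $c$ in (5.2). The arrows form a set of positive measure in $\mathbb T^2$.

Call $S\subset\mathbb T$ *closed* if almost every arrow that ends in $S$ starts in $S$. For a closed set, $\varphi=\chi_S$ satisfies (1.1) with $\lambda_0=0$. If moreover $0<|S|<2$, then $p\not\equiv0$ on $Q$. Indeed, since $T\ge2$, the function $\varphi$ would otherwise have an interval of periods. We may therefore assume that every closed set is null or conull.

The set of points that emit a positive measure of arrows is closed and not null, hence conull. The set of points that receive only a null set of arrows is closed and not conull, hence null. Choose a point $\alpha$ that both emits and receives a positive measure of arrows, and define

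$$
\varphi(\beta)=\limsup_k\big(\varphi_k(\beta)-\varphi_k(\alpha)\big)\in[-\infty,\infty].
$$

By (5.2), $\varphi(\gamma)\le\varphi(\beta)+c$ for every arrow $\beta\to\gamma$. Consequently the sets $\{\varphi=+\infty\}$ and $\{\varphi>-\infty\}$ are closed. The first omits the ends of the arrows leaving $\alpha$, and the second contains the starting points of the arrows entering $\alpha$. Thus $\varphi$ is finite a.e. The inequalities along the arrows are exactly (1.1) with $\lambda_0=1$.

(ii) If $p\in V$ and $p\ne0$ a.e., then $-\operatorname{sgn}p$ is the unique minimizer of $\int pu$ on $\mathcal C$ and is rigid.

Conversely, let $u^*$ be rigid. The functions $\mu$ from the proof of Theorem 3.1(i), with $P=\partial_t^2-\partial_x^2$, annihilate all functions (5.1). Hence $|u^*|=1$ a.e. Since $u^*$ is the only feasible control, we may take for $\theta$ a large positive multiple of $u^*$. Then (5.2) gives $\liminf_k(-p_ku^*)\ge1$ a.e.

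Define a measurable strict partial order on $\mathbb T$ by

$$
\alpha\prec\beta\iff\liminf_k\big(\varphi_k(\beta)-\varphi_k(\alpha)\big)\ge1 .
$$

As in the theory of poset limits (cf. [HMPP]), we rank points by their predecessors and set $\varphi(\beta)=|\{\alpha:\alpha\prec\beta\}|$. Then $\alpha\prec\beta$ implies $\varphi(\alpha)\le\varphi(\beta)$.

Fix $\beta$ and let $A=\{\alpha\prec\beta:\varphi(\alpha)=\varphi(\beta)\}$. For each $\alpha\in A$, almost every $\alpha'\in A$ satisfies $\alpha'\prec\alpha$. By Fubini's theorem and asymmetry, $|A|=0$. Thus $\varphi(\alpha)<\varphi(\beta)$ for almost every pair with $\alpha\prec\beta$. Finally, $z^+\prec z^-$ where $u^*=1$, and $z^-\prec z^+$ where $u^*=-1$. The assertion follows. ∎

## 6. Time-optimal and minimum norm control.

For (4.1) and a target $g$ we consider three problems: to reach $g$ in minimal time with $|u|\le1$, to reach $g$ at time $T$ with minimal $\|u\|_{L^\infty}$, and (P). The last includes $L^1$-minimum norm control.

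We also allow $\Omega=\mathbb R^d$ with $\omega$ bounded. In that case two controls have the same final state exactly when the difference of their states has compact support, by finite speed of propagation. Thus section 3 applies.

**Corollary 6.1.** *Let $(d,m)\ne(1,0)$. Assume that $\Omega=\mathbb R^d$, or that $\Omega$ is bounded and* (H2) *holds. For every $v\in\mathcal C$ and $\varepsilon>0$ there is a target $g$ such that*

(i) *the minimal time equals $T$, and the three problems have one and the same unique solution $u$;*

(ii) *$u=v$ outside a set of measure less than $\varepsilon$;*

(iii) *$u$ has no local $L^q$-multiplier with $q>1$, and none with $q=1$ if $\Omega=\mathbb R^d$.*

*Under the assumptions of Theorem 4.2 there is a target for which* (i) *holds and $u$ has no local $L^q$-multiplier with $\lambda_0=0$ and $q>1$.*

*Proof.* Take $u$ from Theorem 3.1(ii), 4.1, or 4.2, and let $g=Gu$. By rigidity, every other control reaching $g$ at time $T$ has $L^\infty$-norm greater than one. Suppose that an admissible control reaches $g$ at a time $T'<T$. Delaying it by $T-T'$ gives an element of $\mathcal C$ with target $g$, which must equal $u$. Then $u$ vanishes on $\omega\times(0,T-T')$, contrary to its choice. ∎

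*Remark* 6.1. The case $\omega=\Omega$ of Theorem 4.1 shows that the regular point condition in [IK, Theorem 3.2] cannot be replaced by surjectivity of the derivative of the equality constraint. This is so even for the linear wave equation with box constraints, and even if $\lambda_0=0$ is allowed.

*Remark* 6.2. Three questions are not settled here: whether Theorem 4.1 holds with $q=1$, whether it holds on all smooth domains for long horizons, and which other split operators admit a result like Theorem 5.1.

## 7. Appendix.

We prove Lemma 3.1. For noncharacteristic slabs, results of this kind go back to John [J].

*Choice of coordinates.* Let $R^0$ be the principal part of $R$. We claim that there are orthonormal real vectors $\nu,\xi$ and a number $\kappa$, either zero or nonreal, such that

$$
\partial_\nu R\not\equiv0,\qquad R^0\not\equiv0\text{ on }\operatorname{span}(\nu,\xi),\qquad R^0(\nu+\kappa\xi)=0.\tag{7.1}
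$$

If $R^0$ has a real unit zero $\nu$ with $\partial_\nu R\not\equiv0$, take $\kappa=0$ and any unit $\xi\perp\nu$ satisfying the second condition.

Otherwise all real zeros of $R^0$ lie in the subspace $W=\{\nu\in\mathbb R^n:\partial_\nu R\equiv0\}$. Its codimension is at least two, for otherwise $R$ would be a polynomial in one real linear form and would split. Choose orthonormal $\nu,\xi\in W^\perp$. The polynomial $\kappa\mapsto R^0(\nu+\kappa\xi)$ is nonconstant and has no real root, which gives (7.1).

Rotate so that $\nu=e_1$ and $\xi=(0,\xi')$. Write $R(\tau,\zeta)=\sum_{j=0}^rR_j(\zeta)\tau^j$, where $r\ge1$ and $R_r\ne0$.

*An estimate on the zero set.* By mollification and translation, it suffices to show that $w(0,\cdot)=0$ when $w\in C_c^\infty$ and $R(\partial)w=0$ for $|x_1|\le h$. Set

$$
\hat w(x_1,\zeta)=\int w\,e^{-\zeta\cdot x'}dx',\qquad S(\sigma,\tau,\zeta)=\frac{R(\sigma,\zeta)-R(\tau,\zeta)}{\sigma-\tau},
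$$

and $f(x_1,\tau,\zeta)=S(\partial_1,\tau,\zeta)\hat w(x_1,\zeta)$. If $R(\tau,\zeta)=0$, then $(\partial_1-\tau)f=0$ for $|x_1|\le h$. Comparing $x_1=0$ with $x_1=\pm h$, we find for $f_0=f(0,\cdot,\cdot)$ that

$$
|f_0(\tau,\zeta)|\le C(1+|\tau|+|\zeta|)^C\,e^{C|\operatorname{Re}\zeta|-h|\operatorname{Re}\tau|}\quad\text{on }\{R=0\}.\tag{7.2}
$$

*Vanishing along one branch.* Let $\mathcal D\subset\mathbb C^{n-1}$ be the set where $R(\cdot,\zeta)$ has $r$ distinct roots. Irreducibility of $R$ has three standard consequences:

* the complement of $\mathcal D$ is a proper algebraic set;
* the part of $\{R=0\}$ lying over $\mathcal D$ is connected;
* the common zero set of $R_0,\dots,R_r$ is empty or has codimension at least two.

Hence, for a dense set of $\zeta^0\in\mathcal D$, the line $\zeta^0+\mathbb C\xi'$ contains no common zero of the $R_j$. Fix such a point.

By (7.1) and Puiseux's theorem, the equation $R(\tau,\zeta^0+z\xi')=0$ has a branch $z(\tau)=\kappa\tau+o(\tau)$ at infinity. This branch is nonconstant by the choice of $\zeta^0$. Since $\kappa$ is zero or nonreal, there is a real $\vartheta$ with $\operatorname{Re}(e^{i\vartheta}\kappa)=0$ and $\operatorname{Re}e^{i\vartheta}\ne0$.

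For large $\rho$, the function $\tau\mapsto f_0(\tau,\zeta^0+z(\tau)\xi')$ is holomorphic in the half-plane $\operatorname{Im}(e^{-i\vartheta}\tau)\ge\rho$. By (7.2) it is of exponential type there and decays exponentially along the boundary line. By Carlson's theorem [T, section 5.8], such a function vanishes identically.

*Conclusion.* The product of $f_0(\tau_k,\zeta)$ over the roots $\tau_1,\dots,\tau_r$ of $R(\cdot,\zeta)$ is holomorphic on $\mathcal D$. We have shown that it vanishes on an open part of the line through $\zeta^0$, and therefore at $\zeta^0$. By density it vanishes on $\mathcal D$. Locally one of its factors is then identically zero, and connectedness gives $f_0(\tau_k,\zeta)=0$ for all $k$ and all $\zeta\in\mathcal D$.

The polynomials $S(\cdot,\tau_k,\zeta)$, $k=1,\dots,r$, span the polynomials of degree less than $r$, including the constant 1. Hence $\hat w(0,\zeta)=0$ on $\mathcal D$, and $w(0,\cdot)=0$. ∎
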